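# A Short Regret Analysis for Bilinear Bandits with Low-rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Jun, Willett, Wright and Nowak (2019) showed that their two-stage algorithm ESTR has regret $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT})$ in a bilinear bandit whose $d_1\times d_2$ parameter has rank $r$. Their proof rests on a matrix completion theorem and Wedin's $\sin\Theta$ theorem. We give a short proof from first principles that uses neither. The first stage observes every entry of the matrix it estimates, so a truncated SVD suffices. The identity $\Theta=\Theta\Theta^+\Theta$ then shows in one line that the part of the parameter penalized in the second stage is quadratic in the estimation error. The proof needs no incoherence assumption, and it reduces the condition-number factor in the regret from a cube to a square root.

## 1. Introduction

Suppose a laboratory tests one compound against one protein each day and wants the total measured response to be large. If the response is bilinear in the features of the two, the laboratory faces the bilinear bandit problem of Jun et al. (2019). In round $t$ a learner picks $x_t\in\mathcal X\subset\mathbb R^{d_1}$ and $z_t\in\mathcal Z\subset\mathbb R^{d_2}$ and sees
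$$y_t=x_t^\top\Theta^*z_t+\eta_t ,$$
where $\Theta^*$ is an unknown matrix of rank $r$ and $\eta_t$ is noise. Performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X,\,z\in\mathcal Z}x^\top\Theta^*z-x_t^\top\Theta^*z_t\Big).$$

Write $d=\max\{d_1,d_2\}$. Treating $\Theta^*$ as an unstructured vector gives regret $\widetilde O(d^2\sqrt T)$. The main theorem of Jun et al. (their Theorem 5 and Corollary 2) says that *Explore Subspace Then Refine* (ESTR, Figure 1) achieves $\widetilde O(d^{3/2}\sqrt{rT})$. Its proof imports the analysis of the matrix completion method OptSpace (Keshavan et al., 2010). It converts the matrix error into subspace angles by Wedin's theorem, and then converts the angles into a bound on one block of $\Theta^*$.

How much of this machinery does the theorem need? We remove it with two observations.

1. **There is nothing to complete.** With the noise level and spectral bounds held fixed, the theorem is informative only for $T\gtrsim d^3r$. Stage 1 then lasts $T_1\gtrsim d^3r$ rounds and samples a table with at most $d^2$ cells.
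2. **No angles are needed.** The relevant block of $\Theta^*$ is exactly a product of two estimation errors, with the pseudo-inverse of $\Theta^*$ between them.

What remains is one union bound and the usual optimism argument, both of which we prove in full.

One range of parameters needs separate comment. When $T_1<d_1d_2$ and the noise is also very small, the theorem as printed is false, because a sample-size condition was lost from its statement. With that condition restored we obtain the same regret bound, but in this range only we change the sampling pattern of stage 1. Everywhere else we prove the bound for ESTR itself.

Section 2 fixes the setting. Sections 3 and 4 treat the two stages, and Section 5 treats the exceptional range. Section 6 compares the argument with earlier ones, and Section 7 concludes. Proofs are in the supplementary material.

> **Figure 1: ESTR (Jun et al., 2019).**
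>
> **Stage 1**
> - Take linearly independent arms from $\mathcal X$ as the rows of $X\in\mathbb R^{d_1\times d_1}$. Form $Z\in\mathbb R^{d_2\times d_2}$ from $\mathcal Z$ in the same way.
> - Play each pair of a row of $X$ and a row of $Z$ exactly $\lfloor T_1/(d_1d_2)\rfloor$ times. Spend the rest of the $T_1$ rounds on distinct random pairs. Let $\widetilde K$ be the table of average rewards.
> - Apply a matrix recovery routine to $\widetilde K$ to get $\widehat K$ of rank at most $r$. Put $\widehat\Theta=X^{-1}\widehat KZ^{-\top}$.
> - Extend the top $r$ left and right singular vectors of $\widehat\Theta$ to orthogonal matrices $[\widehat U\ \widehat U_\perp]$ and $[\widehat V\ \widehat V_\perp]$.
>
> **Stage 2**
> - For a matrix $M$, let $\phi(M)$ list the entries of $[\widehat U\ \widehat U_\perp]^\top M[\widehat V\ \widehat V_\perp]$, with those of $\widehat U_\perp^\top M\widehat V_\perp$ last.
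> - Run LowOFUL (Section 4) for $T_2=T-T_1$ rounds on $\mathcal A=\{\phi(xz^\top):x\in\mathcal X,\ z\in\mathcal Z\}$.

## 2. Preliminaries

The arm sets may be infinite. They lie in the Euclidean unit balls and span their spaces, and maxima over them are assumed to be attained. The nonzero singular values $s_1^*\ge\dots\ge s_r^*$ of $\Theta^*$ satisfy $0<S_r\le s_r^*$ and $s_1^*\le S_2$, and $\|\Theta^*\|_F\le S_F$. Conditionally on the past and on the learner's random bits, $\mathbb E\,e^{c\eta_t}\le e^{\sigma^2c^2/2}$ for every real $c$. The learner knows $r$, $S_r$, $S_2$, $S_F$ and $\sigma>0$.

We write $\|M\|_2$, $M^+$ and $|M|$ for the operator norm, pseudo-inverse and determinant, and $\|v\|_M^2=v^\top Mv$. Put
$$p=d_1d_2,\qquad k=r(d_1+d_2-r),\qquad \alpha=\|X^{-1}\|_2\|Z^{-1}\|_2,\qquad \varepsilon=C_1\alpha\sigma\sqrt{d^3/T_1},$$
where $C_1\ge48$ is any absolute constant. Note that $k\le\min\{p,2dr\}$. Also $\alpha\ge1$, because the rows of $X$ and $Z$ have norm at most one. The symbol $\widetilde O$ hides absolute constants and factors logarithmic in $1+T/\lambda$ and $1/\delta$, where $\lambda$ and $\delta$ are the regularization parameter and failure rate of LowOFUL.

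The main proof uses the noise assumption in only one form. If each $c_s$ is determined before $\eta_s$ is drawn, then
$$\exp\Big(\sum_{s\le t}\big(c_s\eta_s-\tfrac12\sigma^2c_s^2\big)\Big)\quad\text{is a supermartingale.}\tag{1}$$

**Theorem 1** (Informal version of Corollary 1). *With high probability, ESTR incurs regret $\widetilde O(d^{3/2}\sqrt{rT})$, whether or not $\Theta^*$ is incoherent.*

Here is the outline, keeping track of $d$, $r$ and $T$ only. Stage 1 costs $O(T_1)$ and estimates $\Theta^*$ to within $\varepsilon$ in operator norm. The block $\widehat U_\perp^\top\Theta^*\widehat V_\perp$ then has Frobenius norm $O(\sqrt r\,\varepsilon^2)$. Stage 2 pays this amount per round, on top of the regret of a $k$-dimensional linear bandit. The total is of order
$$T_1+T\,\frac{d^3\sqrt r}{T_1}+dr\sqrt T,$$
and it remains to balance the first two terms.

## 3. Stage 1: Subspace estimation

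The table $\widetilde K$ equals $K^*=X\Theta^*Z^\top$ plus a table of averaged noise terms. A union bound controls the latter.

**Lemma 1.** *Let $N$ be a table with at most $d$ rows and at most $d$ columns. Suppose that disjoint sets of rounds, each of size at least $m\ge1$, are assigned to its cells without looking at the rewards. Let each cell hold the average of $\eta_t$ over its rounds. Then, with probability at least $1-e^{-3d}$,*
$$\|N\|_2\le8\sigma\sqrt{d/m}.$$

ESTR leaves the recovery routine open, with OptSpace as the suggested choice. We take $\widehat K$ to be the rank-$r$ truncated SVD of $\widetilde K$. The remark below explains how this relates to OptSpace.

Stage 2 needs only a bound on $\widehat U_\perp^\top\Theta^*\widehat V_\perp$. Since $\Theta^*=\Theta^*(\Theta^*)^+\Theta^*$, we have
$$\boxed{\ \widehat U_\perp^\top\Theta^*\widehat V_\perp=\big(\widehat U_\perp^\top\Theta^*\big)\,(\Theta^*)^+\,\big(\Theta^*\widehat V_\perp\big).\ }\tag{2}$$
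Now $\widehat U_\perp^\top\widehat\Theta=0$ and $\widehat\Theta\widehat V_\perp=0$. In both outer factors we may therefore replace $\Theta^*$ by the error $E=\Theta^*-\widehat\Theta$. The block is thus quadratic in $E$, with no requirement that $E$ be small.

**Theorem 2.** *If $T_1\ge d_1d_2$, then with probability at least $1-e^{-3d}$,*
$$\|\widehat U_\perp^\top\Theta^*\widehat V_\perp\|_F\le\frac{\sqrt r\,\varepsilon^2}{S_r}.\tag{3}$$
*The same holds with $r$ in place of $\sqrt r$ if $\widehat K$ is any matrix of rank at most $r$ with $\|\widetilde K-\widehat K\|_F\le\|\widetilde K-K^*\|_F$.*

**Remark.** OptSpace trims over-sampled rows and columns, takes a truncated SVD, and then descends on the squared error. On a full table nothing is trimmed, and the truncated SVD already minimizes the squared error, so it is the output. For the sake of their proof, Keshavan et al. add to the objective a nonnegative penalty that vanishes at $K^*$. The second part of Theorem 2 covers every minimizer of that penalized objective. We do not study the path of the penalized descent.

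## 4. Stage 2: Almost-low-dimensional linear bandits

**Reduction to linear bandits.** The map $\phi$ preserves inner products. Stage 2 is therefore a linear bandit in $\mathbb R^p$ with parameter $\theta^*=\phi(\Theta^*)$, arms of norm at most one, and mean rewards in $[-s_1^*,s_1^*]$. We have $\|\theta^*\|_2\le S_F$, and $\|\theta^*_{k+1:p}\|_2$ is the left side of (3).

**LowOFUL.** Number the rounds of this stage $1,\dots,T_2$. The inputs are $\lambda>0$, $\delta\in(0,1)$ and two bounds $B,B_\perp$. Following Jun et al., set
$$L=k\log(1+T_2/\lambda),\qquad\lambda_\perp=T_2/L,\qquad\Lambda=\mathrm{diag}(\lambda I_k,\ \lambda_\perp I_{p-k}).$$
Let $V_t=\Lambda+\sum_{s\le t}a_sa_s^\top$, and let $\widehat\theta_t$ minimize
$$\ell_t(\theta)=\|\theta\|_\Lambda^2+\sum_{s\le t}\big(y_s-\langle a_s,\theta\rangle\big)^2 .$$
In round $t$, LowOFUL plays an arm $a_t\in\mathcal A$ that maximizes $\langle a,\widehat\theta_{t-1}\rangle+\sqrt{\beta_{t-1}}\,\|a\|_{V_{t-1}^{-1}}$, where
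$$\sqrt{\beta_t}=\sigma\sqrt{\log\frac{|V_t|}{|\Lambda|\delta^2}}+\sqrt\lambda\,B+\sqrt{\lambda_\perp}\,B_\perp .$$

**Theorem 3.** *If $\|\theta^*\|_2\le B$ and $\|\theta^*_{k+1:p}\|_2\le B_\perp$, then with probability at least $1-\delta$ the regret of stage 2 is at most*
$$4T_2B_\perp+4\sqrt{LT_2}\,\Big(\sigma\sqrt{2L+2\log(1/\delta)}+\sqrt\lambda\,B\Big)+8s_1^*L .$$

**Overall regret.** From now on $B=S_F$. Adding the two stages gives the following bound.

**Theorem 4.** *Let $T_1\ge d_1d_2$ and $B_\perp\ge\sqrt r\,\varepsilon^2/S_r$. With probability at least $1-\delta-e^{-3d}$, ESTR satisfies*
$$\mathrm{Regret}_T=\widetilde O\Big(s_1^*T_1+TB_\perp+\big(\sigma k+\sqrt{k\lambda}\,S_F\big)\sqrt T\Big).$$
*The same holds for the other estimates in Theorem 2 if $B_\perp\ge r\varepsilon^2/S_r$.*

Jun et al. use the larger value
$$B_\perp^0=C_1^2\alpha^2\,\frac{S_2^5}{S_r^6}\,\frac{\sigma^2d^3r}{T_1}=\Big(\frac{S_2}{S_r}\Big)^5\frac{r\varepsilon^2}{S_r}.$$
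They leave $\lambda$ unspecified. The term $\sqrt{k\lambda T}\,S_F$ appears in their proof and is dropped from their statement. Any $\lambda\le(\sigma d/S_F)^2$ justifies dropping it, and we recover their Theorem 5 and Corollary 2.

**Corollary 1.** *Run ESTR with $B_\perp=B_\perp^0$ and $\lambda\le(\sigma d/S_F)^2$. Suppose that*
$$T_1\ge d_1d_2\qquad\text{or}\qquad\sigma\ge\frac{S_r}{C_1\alpha\sqrt{dr}}.\tag{4}$$
*Then, with probability at least $1-\delta-2/d_2^3$,*
$$\mathrm{Regret}_T=\widetilde O\Big(s_1^*T_1+T\,\frac{\alpha^2(S_2^5/S_r^6)\,\sigma^2d^3r}{T_1}\Big).\tag{5}$$
*For $T_1=\Theta\big(\alpha(S_2^2/S_r^3)\,\sigma d^{3/2}\sqrt{rT}\big)$, this bound is*
$$\widetilde O\Big(\frac{S_2^3}{S_r^3}\,\|X^{-1}\|_2\|Z^{-1}\|_2\,\sigma d^{3/2}\sqrt{rT}\Big).$$

The smallest admissible $B_\perp$ gives a better leading term.

**Corollary 2.** *Run ESTR with the truncated SVD, $B_\perp=\sqrt r\,\varepsilon^2/S_r$, $\lambda=(\sigma/S_F)^2$ and*
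$$T_1=\max\Big\{d_1d_2,\ \Big\lceil\alpha\sigma d^{3/2}r^{1/4}\sqrt{T/(S_2S_r)}\Big\rceil\Big\}.$$
*Then, with probability at least $1-\delta-e^{-3d}$,*
$$\mathrm{Regret}_T=\widetilde O\Big(\sqrt{S_2/S_r}\;\alpha\sigma d^{3/2}r^{1/4}\sqrt T+\sigma dr\sqrt T+S_2d^2\Big).$$

## 5. Lower bound on the exploration length

In place of (4), Jun et al. assume
$$T_1\ge C_0\,\sigma^2(\mu_0^2+\mu_1^2)\,\frac{\kappa^6}{\Sigma_{\min}(K^*)^2}\,dr(r+\log d).\tag{6}$$
Here $\kappa$ and $\Sigma_{\min}(K^*)$ are the condition number and least nonzero singular value of $K^*$, and $\mu_0,\mu_1$ are its incoherence parameters. In particular, the rows of its left and right singular factors have squared norm at most $\mu_0r/d_1$ and $\mu_0r/d_2$, and $\mu_0\ge1$.

When (4) fails, condition (6) does not imply (5), whatever the algorithm. Take $d_1=d_2=d$ large and even, and let both arm sets be the standard basis. Let $\Theta^*=e_ie_j^\top$, so that $\mu_0=\mu_1=d$, and let all spectral bounds equal one. Let the noise be zero, which is $\sigma$-sub-Gaussian for $\sigma=d^{-3/2}$. With $T=d^2/4$ and $T_1=d$, condition (6) holds and (5) promises regret $\widetilde O(d)$. But a learner that has seen only zeros visits at most a quarter of the cells. Averaging over $(i,j)$ shows that on some instance its regret is $d^2/4$ with probability at least $3/4$.

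The missing hypothesis is condition (A2) in their supplementary material, which requires
$$T_1\ge C\kappa^6(\mu_0^2+\mu_1^2)\,dr(r+\log d).$$
It acquires a factor $\sigma^2/\Sigma_{\min}(K^*)^2$ when it is merged into (6). With (A2) restored, identity (2) gives the bound in this range too, provided we sample whole rows and columns. A weaker condition than (A2) is enough.

Let $n=\lfloor T_1/(2d)\rfloor$. Draw $n$ columns of $K^*$ independently and uniformly, and observe every entry once per draw. Let $\widehat C$ be the rank-$r$ truncated SVD of the resulting $d_1\times n$ table. Choose $\widehat U$ so that its span contains the columns of $X^{-1}\widehat C$. Obtain $\widehat V$ symmetrically from $n$ rows, and play arbitrarily in any leftover rounds.

**Theorem 5.** *Let $d\ge2$ and $160\,\mu_0dr\log d\le T_1<d_1d_2$. With this version of stage 1, inequality (3) holds with probability at least $1-2/d^3$. The conclusions of Corollary 1 then hold without assumption (4).*

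For entrywise sampling when (4) fails, we offer no substitute for a matrix completion theorem. Any such theorem can be combined with Theorem 3 directly, since (2) bounds the block by $\alpha^2\|\widehat K-K^*\|_F^2/S_r$.

## 6. Related work

Several papers keep the two stages of ESTR and replace OptSpace, in order to treat arms that are general matrices. Lu et al. (2021) use nuclear-norm penalized least squares. Kang et al. (2022) use an estimator based on Stein's method, as do Xue et al. (2026).

The closest analysis to ours is that of Jang et al. (2024), who already measure the first-stage error in operator norm. They control it with a new thresholded estimator, then apply Weyl's inequality and an operator-norm form of Wedin's theorem. A bound that passes through angles pays $1/S_r$ for each of the two angles and then multiplies by a norm of $\Theta^*$. Identity (2) pays $1/S_r$ once, which is why the shorter argument also has better dependence on the spectrum.

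Other work reaches the same rate, or a better one, with different algorithms. LowLOC (Lu et al., 2021) runs exponential weights over a covering of the low-rank matrices. Jang et al. (2021) give one algorithm based on a rank-constrained least-squares oracle. They give another that discretizes the arm sets and calls a finite-armed linear bandit method. The latter attains $\widetilde O(d^{3/2}\sqrt T)$ with no dependence on $\alpha$ or $S_r$. Its proof is brief once the finite-armed theorem is granted, but it may need exponentially many arms and does not analyze ESTR. Our argument also uses a net, though only in the analysis, and it assumes no bandit theorem.

The ingredients of our proof have earlier sources.

- The inequality $\|\widehat U_\perp^\top\Theta^*\widehat V_\perp\|_F\le\|E\|_2\|E\|_F/s_r^*$ is Lemma 4.1 of Wei et al. (2016), where it expresses the curvature of the manifold of rank-$r$ matrices. Identity (2) is a form of that fact. We have not seen it used for bandits.
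- The net argument and the error bound for a truncated SVD are standard (Vershynin, 2018, Chapter 4; Keshavan et al., 2010).
- Theorem 3 is an explicit version of Corollary 1 of Jun et al., which builds on Valko et al. (2014). Its proof condenses the mixture and potential arguments of Abbasi-Yadkori et al. (2011). Integrating the loss directly, which avoids splitting the error into bias and noise, is in the spirit of Flynn et al. (2023).
- The sampling argument for Theorem 5 follows work on Nyström and skeleton approximations (Gittens, 2011; Chiu and Demanet, 2013).

Our contribution is to show that these elementary facts suffice for the ESTR theorem, and that they sharpen it.

## 7. Conclusion

The regret bound of ESTR follows from a union bound, a matrix identity and the standard optimism argument. Identity (2) does not depend on how the subspaces were estimated, so it can replace Wedin's theorem in other two-stage analyses that bound the same block. We do not know whether the factor $r^{1/4}\sqrt{S_2/S_r}$ in Corollary 2 is necessary for ESTR.

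---

# Supplementary Material

Sections A–D are the complete proof of the main theorem. Section E concerns only the exceptional range of Section 5.

## A. Proof of Lemma 1

Condition on the assignment of rounds, and let cell $(i,j)$ have $m_{ij}\ge m$ of them. For fixed unit vectors $u,v$ we can write $u^\top Nv=\sum_tc_t\eta_t$ with deterministic coefficients satisfying
$$\sum_tc_t^2=\sum_{i,j}u_i^2v_j^2/m_{ij}\le1/m .$$
By (1) and Chernoff's bound, $u^\top Nv>4\sigma\sqrt{d/m}$ has probability at most $e^{-8d}$.

Take a maximal $\frac14$-separated subset of each of the two unit spheres. Comparing volumes shows that each has at most $9^d$ points. Approximating the top singular vectors of $N$ by such points gives $\|N\|_2\le\max u^\top Nv+\frac12\|N\|_2$, where the maximum is over the two subsets. The claim therefore fails with probability at most $81^de^{-8d}\le e^{-3d}$. ∎

## B. Proof of Theorem 2

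Apply Lemma 1 to $N=\widetilde K-K^*$ with $m=\lfloor T_1/p\rfloor\ge T_1/(2d^2)$. With probability at least $1-e^{-3d}$, we get $\|N\|_2\le8\sigma\sqrt{2d^3/T_1}$.

The truncated SVD is a best approximation of rank at most $r$ in operator norm, so $\|\widetilde K-\widehat K\|_2\le\|N\|_2$. Hence $\|\widehat K-K^*\|_2\le2\|N\|_2$ and $\|E\|_2\le2\alpha\|N\|_2\le\varepsilon$. By (2),
$$\|\widehat U_\perp^\top\Theta^*\widehat V_\perp\|_F=\|\widehat U_\perp^\top E\,(\Theta^*)^+E\,\widehat V_\perp\|_F\le\|E\|_2^2\,\|(\Theta^*)^+\|_F\le\frac{\sqrt r\,\varepsilon^2}{S_r}.$$

For the second part, put $D=\widehat K-K^*$, which has rank at most $2r$. Expanding $\|N-D\|_F^2\le\|N\|_F^2$ gives
$$\|D\|_F^2\le2\langle N,D\rangle\le2\sqrt{2r}\,\|N\|_2\|D\|_F .$$
So $\|E\|_F\le\alpha\|D\|_F\le\sqrt r\,\varepsilon$, and (2) bounds the block by $\|E\|_F^2\,\|(\Theta^*)^+\|_2\le r\varepsilon^2/S_r$. ∎

## C. Proof of Theorem 3

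**Confidence.** For fixed $\theta$, the process $\exp\big((\ell_t(\theta^*)-\ell_t(\theta))/(2\sigma^2)\big)$ is a constant multiple of (1) with $c_s=\langle a_s,\theta-\theta^*\rangle/\sigma^2$. By Tonelli's theorem, its integral $M_t$ over $\theta\in\mathbb R^p$ is also a nonnegative supermartingale. Since $\ell_t(\theta)=\ell_t(\widehat\theta_t)+\|\theta-\widehat\theta_t\|_{V_t}^2$, the integral is Gaussian:
$$M_t=(2\pi\sigma^2)^{p/2}\,|V_t|^{-1/2}\exp\Big(\frac{\|\theta^*-\widehat\theta_t\|_{V_t}^2}{2\sigma^2}\Big).$$
By Ville's maximal inequality, a nonnegative supermartingale satisfies $M_t\le M_0/\delta$ for all $t$ with probability at least $1-\delta$. Since $\widehat\theta_0=0$ and $V_0=\Lambda$, on this event
$$\|\theta^*-\widehat\theta_t\|_{V_t}^2\le\sigma^2\log\frac{|V_t|}{|\Lambda|\delta^2}+\|\theta^*\|_\Lambda^2\le\beta_t\qquad\text{for all }t\ge0.\tag{7}$$
The last step uses $\|\theta^*\|_\Lambda^2\le\lambda B^2+\lambda_\perp B_\perp^2$.

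**Widths.** Let $w_t=\|a_t\|_{V_{t-1}^{-1}}$, so that $|V_t|=(1+w_t^2)|V_{t-1}|$. Let $g_i=\sum_ta_{t,i}^2$, so that $\sum_ig_i\le T_2$. The determinant of a positive definite matrix is at most the product of its diagonal entries. Therefore
$$\sum_t\log(1+w_t^2)=\log\frac{|V_{T_2}|}{|\Lambda|}\le\sum_{i=1}^p\log\Big(1+\frac{g_i}{\Lambda_{ii}}\Big)\le k\log\Big(1+\frac{T_2}\lambda\Big)+\frac{T_2}{\lambda_\perp}=2L.\tag{8}$$
Put $\bar w_t=\min\{1,w_t\}$. Since $\bar w_t^2\le2\log(1+w_t^2)$, we have $\sum_t\bar w_t^2\le4L$.

**Regret.** Let $\Delta_t$ be the regret in round $t$. By (7) and the choice of $a_t$,
$$\Delta_t\le\langle a_t,\widehat\theta_{t-1}-\theta^*\rangle+\sqrt{\beta_{t-1}}\,w_t\le2\sqrt{\beta_{T_2}}\,w_t .$$
Use this when $w_t\le1$, and use $\Delta_t\le2s_1^*$ otherwise. By Cauchy–Schwarz,
$$\sum_t\Delta_t\le\sum_t\Big(2\sqrt{\beta_{T_2}}\,\bar w_t+2s_1^*\bar w_t^2\Big)\le4\sqrt{\beta_{T_2}LT_2}+8s_1^*L .$$
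Finally, (8) gives $\sqrt{\beta_{T_2}}\le\sigma\sqrt{2L+2\log(1/\delta)}+\sqrt\lambda\,B+\sqrt{T_2/L}\,B_\perp$. ∎

## D. Proof of Theorem 4 and Corollaries 1 and 2

Stage 1 costs at most $2s_1^*T_1$, which settles the case $T\le T_1$. Otherwise, condition on stage 1. On the event of Theorem 2, the hypotheses of Theorem 3 hold. Add its bound, and note that $s_1^*L=\widetilde O(s_1^*T_1)$ because $k\le T_1$. This proves Theorem 4.

For Corollary 1, suppose first that $T_1\ge d_1d_2$. Theorem 4 applies, and $e^{-3d}\le2/d_2^3$. Its last term is absorbed by the first two:
$$\big(\sigma k+\sqrt{k\lambda}\,S_F\big)\sqrt T\le4\sigma d^{3/2}\sqrt{rT}\le2\sqrt{s_1^*T_1\cdot TB_\perp^0}\le s_1^*T_1+TB_\perp^0 .$$
The middle step uses $\alpha\ge1$ and $s_1^*S_2^5\ge S_r^6$. This gives (5).

If instead $T_1<d_1d_2$, then (4) gives $r\varepsilon^2\ge S_r^2$, so $B_\perp^0\ge S_2$. In that case (5) follows from the trivial bound $\mathrm{Regret}_T\le2S_2T$.

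The second claim of Corollary 1 follows by substituting $T_1$ in (5). Corollary 2 follows by substituting its parameters in Theorem 4. ∎

## E. Proof of Theorem 5

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, with $\mathbb EY=\nu I$. Then
$$\mathbb P\big(\lambda_{\min}(Y)\le\nu/2\big)\le re^{-\nu/(8R)}.$$

The hypothesis gives $d\ge n\ge T_1/(4d)\ge40\mu_0r\log d$. Let $J\in\mathbb R^{d_2\times n}$ select the sampled columns, and let $W\in\mathbb R^{d_2\times r}$ be the right singular factor of $K^*$. Apply the inequality to $Y=W^\top JJ^\top W$, with $\nu=n/d_2$ and $R=\mu_0r/d_2$. Except with probability $rd^{-5}\le d^{-4}$, the matrix $W^\top J$ has full row rank and $H=(W^\top J)^+W^\top$ satisfies $\|H\|_2\le\sqrt{2d/n}$. Since $K^*=K^*WW^\top$, we then have $K^*JH=K^*$.

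Lemma 1 with $m=1$ and the best-approximation property give $\|K^*J-\widehat C\|_2\le16\sigma\sqrt d$, except with probability $e^{-3d}$. Since $\widehat U_\perp^\top X^{-1}\widehat C=0$,
$$\|\widehat U_\perp^\top\Theta^*\|_2=\big\|\widehat U_\perp^\top X^{-1}(K^*J-\widehat C)HZ^{-\top}\big\|_2\le16\,\alpha\sigma\sqrt{8d^3/T_1}\le\varepsilon .$$
By symmetry $\|\Theta^*\widehat V_\perp\|_2\le\varepsilon$, and (2) yields (3). The total failure probability is at most $2(d^{-4}+e^{-3d})\le2/d^3$.

The first case in Section D uses stage 1 only through (3) and the inequality $k\le T_1$. Both hold here, so the conclusions of Corollary 1 follow. ∎
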